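# The worst-case cost of unknown parameters in ultrametric tree reconstruction from $r$-state characters

Claude

*Autonomous unpublished manuscript*

**Lineage recorders have many states and poorly known transition rates. We ask how many additional characters this ignorance costs when the tree is ultrametric and the characters evolve independently under an arbitrary continuous-time Markov chain with $r$ states. We give an algorithm that knows nothing about the chain except $r$ and needs at most $O_\varepsilon(r^{15/8+\varepsilon}\log n)$ times as many characters as the best algorithm that knows the chain. Both are judged in the worst case over trees with at most $n$ leaves and a given minimum edge length. We then construct chains for which a factor of $r^{15/8-o(1)}$ is unavoidable, already on three leaves. The exponent $15/8$ is therefore exact. The results concern the number of characters only: the algorithm is not efficient in $r$, and the hard chains are constructed for the purpose and are not CRISPR-Cas9 chains.**

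Heritable edits allow the division history of a cell population to be inferred from a single measurement of its present-day cells. Each editable site must be engineered, so it matters how many sites are needed. Classical answers treat a specified substitution model with few states (Atteson 1999; Erdős et al. 1999). Wang et al. (2023) gave character-based guarantees for the CRISPR-Cas9 model.

An et al. (2026) recently analyzed Neighbor-Joining on corrected distances for general Markov chains on ultrametric trees. They identify unknown parameters and a large state space as two of the main obstacles. Their guarantees for unknown parameters depend on how well those parameters can be inferred. This raises a question about all algorithms. How much harder can reconstruction become when the chain is unknown, and how does the answer grow with the number of states?

Our first contribution is an algorithm that competes with an algorithm that knows the chain, for every chain at once. It rests on a familiar symmetry: under a clock, the two closer leaves of a triple are exchangeable. Such symmetries belong to the method of invariants (Lake 1987; Chifman and Kubatko 2015). Testing this one amounts to comparing two distributions on $r^3$ patterns. The optimal general-purpose tests in Hellinger distance (Diakonikolas and Kane 2016; Daskalakis et al. 2018) then give an overhead of $r^{9/4}$, which is the best that we can obtain directly from published results. We use the Markov structure to reduce the overhead to $r^{15/8+\varepsilon}$. This is below the roughly $r^2$ parameters of the chain.

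Our second contribution is a matching lower bound. The hard instances for general-purpose testing are unstructured, and an $r$-state chain cannot produce them. We build instances that it can produce, using a variant of the dense Ruzsa–Szemerédi graphs of Alon et al. (2012).

We first give definitions and state the results. We then compare them with the guarantee for distance correction. The proofs are in Supplemental Texts S1–S3.

## Methods

### Problem setup

**Definition 1 (Model):** Trees are rooted, binary and ultrametric, with height 1, positive edge lengths and $n\ge3$ leaves. The root has degree 1. An *$r$-state chain* $\theta$ consists of an initial distribution and a rate matrix on $[r]=\{1,\dots,r\}$. A character runs $\theta$ down the tree, independently along different branches, and has state $X_v$ at leaf $v$. The *character matrix* contains the leaf states of $k$ independent characters.

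We write $d_H^2(P,Q)=\sum_e(\sqrt{P_e}-\sqrt{Q_e})^2$ and use the standard inequalities
$$d_{TV}\le d_H,\qquad d_H^2\le 2d_{TV},\qquad d_H^2(P^{\otimes k},Q^{\otimes k})\le k\,d_H^2(P,Q).$$
The notation $uv|w$ means that $u$ and $v$ are the closer pair among the leaves $u,v,w$. We call $w$ the *outgroup*.

**Definition 2 (Resolution):** The resolution of a triple $uv|w$ is the squared distance $d_H^2$ between the laws of $(X_u,X_v,X_w)$ and $(X_u,X_w,X_v)$. The *resolution* $\eta(\theta,\mathcal T)$ of a tree is the minimum over its triples.

**Definition 3 (Known-parameter complexity):** Let $\mathbb T_{n,l}$ be the set of trees with between 3 and $n$ leaves and all edges of length at least $l$. Let $k^*(\theta,n,l)$ be the least $k$ for which some algorithm that knows $\theta$ finds the rooted topology of every tree in $\mathbb T_{n,l}$ with probability at least $2/3$.

**Definition 4 (Rank):** A nonnegative function on $[r]^3$ has *rank at most $j$* if it is a sum of $j$ products $a(x)b(y)c(z)$ with nonnegative factors. Elements of $[r]^3$ are called *cells*.

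**Observation 1 (Structure of a triple):** For a triple $uv|w$, the law of $(X_u,X_v,X_w)$ is symmetric in its first two coordinates. It has rank at most $r$, because the three leaves are independent given the state at the last common ancestor of $u$ and $v$.

### Overview of theoretical results

Proposition 1 relates $1/\eta$ to the number of characters needed with known parameters. Theorem 1 bounds the number needed with unknown parameters, and Theorem 2 shows that its dependence on $r$ is optimal. Corollary 1 combines them. The technical core of Theorem 1 is Theorem 3, a two-sample test for distributions of low rank.

The following informal calculation explains the exponent. Suppose that $\kappa$ informative characters are spread over $r^3$ cells. Without knowledge of the chain, the evidence comes from pairs of them that fall in the same cell, and there are about $\kappa^2/r^3$ such pairs. Uninformative characters also produce pairs. We show that an $r$-state chain can place about $r^{3/2}$ of these at unpredictable locations, and essentially no more. They contribute noise of size $r^{3/4}$. Equating signal and noise gives $\kappa=r^{15/8}$.

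### Theoretical results

The first statement is the usual Hellinger benchmark, as used in phylogenetics by Steel and Székely (2002).

**Proposition 1 (Known parameters):** *For every $\mathcal T\in\mathbb T_{n,l}$,*
$$k^*(\theta,n,l)\ge \frac1{9\,\eta(\theta,\mathcal T)}.$$
*On a three-leaf tree with known branching times and known $\theta$, at most $6/\eta(\theta,\mathcal T)$ characters suffice for success probability $2/3$.*

**Theorem 1 (Reconstruction with unknown parameters):** *For every $\varepsilon>0$ there are a constant $C_\varepsilon$ and a randomized algorithm with the following property. The algorithm receives only $r$, $\delta\in(0,1)$ and the character matrix. For every $r$-state chain $\theta$ and every ultrametric tree $\mathcal T$ with $n$ leaves, it returns the rooted topology with probability at least $1-\delta$ whenever*
$$k\ \ge\ C_\varepsilon\,\frac{r^{15/8+\varepsilon}\ln(n/\delta)}{\eta(\theta,\mathcal T)}.$$

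For the lower bound, fix any tree with distinct branching times $s_1<\dots<s_{n-1}$. Three lineages are present just after $s_2$. Let $\mathcal T_1,\mathcal T_2,\mathcal T_3$ be the trees obtained by choosing which of them split off at $s_1$, keeping everything after $s_2$ unchanged.

**Theorem 2 (Lower bound):** *There is an absolute constant $C$ such that the following holds for any fixed $\mathcal T_1,\mathcal T_2,\mathcal T_3$ as above. For all sufficiently large $r$, and for $k=r^{15}$, there is a finite set $\Theta_r$ of $r$-state chains such that:*

1. *For all $\theta\in\Theta_r$ and all $i$,*
$$k\,\eta(\theta,\mathcal T_i)\ \ge\ r^{15/8}e^{-C\sqrt{\ln r}}.$$
2. *Every algorithm that receives $k$ characters has success probability at most $1/3+o(1)$, as $r\to\infty$, for some $\theta\in\Theta_r$ and some $\mathcal T_i$. This holds even if the algorithm knows $\Theta_r$ and the three trees.*

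**Corollary 1 (The cost of unknown parameters):** *The algorithm of Theorem 1 succeeds with probability at least $1-\delta$ on every tree in $\mathbb T_{n,l}$ whenever*
$$k\ \ge\ 9C_\varepsilon\, r^{15/8+\varepsilon}\ln(n/\delta)\;k^*(\theta,n,l).$$
*No algorithm that is not told $\theta$ has such a guarantee with an exponent below $15/8$, even for $n=3$, $l=1/3$ and $\delta=1/3$.*

**Theorem 3 (Two-sample testing at low rank):** *For every $\varepsilon>0$ there are a constant $C'_\varepsilon$ and a test with the following property. Let $P,Q$ be unknown distributions on $[r]^3$ of rank at most $r$. Given $k$ samples from each, the test accepts with probability at least $0.9$ if $P=Q$. It rejects with probability at least $0.9$ if $k\,d_H^2(P,Q)\ge C'_\varepsilon r^{15/8+\varepsilon}$.*

**Algorithm 1. Reconstruction by symmetry tests**

1. Split the characters into $\Theta(\ln(n/\delta))$ groups, and split each group into two halves.
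2. For each triple of leaves, each of its three transpositions and each group, apply the test of Theorem 3 to the first half and the transposed second half.
3. For each triple, take as the closer pair the one whose transposition is accepted in most groups.
4. Return the tree with these triples (Aho et al. 1981), or an arbitrary tree if there is none.

**Remark 1:** The proof of Theorem 1 uses the model only through Observation 1. The rates may therefore vary with time. The leaves may also be read independently through a common unknown channel with at most $r$ outputs. This covers sequencing errors and state-dependent dropouts, with "missing" treated as a symbol and $\eta$ computed from the observed symbols.

## Results

### Comparison with distance correction

An et al. (2026) start from a dissimilarity $D$ with values in $[0,c]$, whose mean for two leaves at distance $t$ is a strictly increasing function $f(t)$. With known parameters, their Theorem 1 requires $c^2\ln(n/\delta)/\Delta^2$ characters. For Neighbor-Joining, $\Delta$ is the smallest increase of $f$ over an interval of length $l_{\min}/2$, where $l_{\min}$ is the shortest edge length.

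**Proposition 2 (Resolution and distance gaps):** *Let the triple $uv|w$ have resolution $\eta$, and put $\gamma=\mathbb E D(X_u,X_w)-\mathbb E D(X_u,X_v)$. Then $\eta\ge\gamma^2/c^2$. If $D$ is the Hamming dissimilarity, then also $\eta\le2r\gamma$.*

Every triple has $\gamma\ge\Delta$, so $1/\eta(\theta,\mathcal T)\le c^2/\Delta^2$. For fixed $r$, Theorem 1 therefore matches their bound up to a constant, for the best choice of $D$, without using the parameters.

The improvement can be quadratic. Take the CRISPR-Cas9 chain with rate 1 and one edit outcome, on three leaves with branching times $1-2l$ and $1-l$. Every $D$ has $\gamma=O(cl)$, so their bound is at least of order $l^{-2}$. The patterns $(1,1,0)$ and $(1,0,1)$ have probabilities $\Theta(l)$ and $O(l^2)$, so $1/\eta=O(l^{-1})$.

For fixed $r$, a quadratic gain is also the limit. By Propositions 1 and 2, every algorithm needs at least $1/(18r\gamma)$ characters on three leaves, where $\gamma$ is the Hamming gap.

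## Discussion

Under a clock, ignorance of a finite-state chain costs a factor that does not depend on the edge lengths or on the rates. Apart from the factor $\log n$, its worst-case value is $r^{15/8\pm o(1)}$.

The result has several limits. The lower bound uses artificial chains and a large polynomial number of characters, and particular families of chains may be much easier. The upper bound needs a finite state space, and its test searches families of exponential size in $r$. We do not know whether the same exponent can be reached in polynomial time. We have also not determined the optimal joint dependence on $n$ and $r$, or the cost of unknown parameters without a clock.

## Supplemental Text S1: Reductions

**Proof of Proposition 1.** Restrict $\mathcal T$ to a triple of minimum resolution $\eta$. This three-leaf tree and its relabelings lie in $\mathbb T_{n,l}$. Success probability $2/3$ on two of them forces total variation distance at least $1/3$ between the two data laws. Hence $k\eta\ge1/9$.

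Conversely, maximum likelihood among the three labelings errs with probability at most $2(1-\eta/2)^k$. This is at most $1/3$ for $k=\lceil 2\ln 6/\eta\rceil$, and $\lceil 2\ln 6/\eta\rceil\le6/\eta$ because $\eta\le2$. ∎

**Proof of Proposition 2.** Let $P,Q$ be the two laws in Definition 2. Then $|\gamma|\le c\,d_{TV}(P,Q)\le c\sqrt\eta$.

For the second bound, condition on the state $i$ at the first branching of the triple, which has probability $w_i$. Let $p_i$ be the conditional law of one leaf. Let $C_i$ be the conditional covariance matrix of the vector $\mathbb P(X_u=\cdot\mid\text{state at the second branching})$. Then
$$P(x,y,z)=\sum_iw_i\,[p_i(x)p_i(y)+C_i(x,y)]\,p_i(z).$$
Each $C_i$ is positive semidefinite, so
$$\eta\le\|P-Q\|_1\le2\sum_iw_i\sum_{x,y}|C_i(x,y)|\le2r\sum_iw_i\operatorname{tr}C_i .$$
The last sum equals $\mathbb P(X_u=X_v)-\mathbb P(X_u=X_w)$, which is the Hamming gap. ∎

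**Proof of Theorem 1 from Theorem 3.** By Observation 1, all the laws in Algorithm 1 have rank at most $r$. Transposing the closer pair preserves the law. Each of the other two transpositions moves it by at least $\eta(\theta,\mathcal T)$ in $d_H^2$. By Hoeffding's inequality and a union bound, all $3\binom n3$ majority votes are correct with probability at least $1-\delta$. A rooted binary tree is determined by its triples. ∎

**Proof of Corollary 1.** The first claim follows from Proposition 1 and Theorem 1. The class $\mathbb T_{3,1/3}$ consists of the three labelings of one tree, so $k^*\le6/\eta$ on it. Theorem 2 then gives the second claim. ∎

## Supplemental Text S2: Proof of Theorem 3

We may assume $\varepsilon\le1/2$. By adding unused symbols, we may also assume that $r$ is large in terms of $\varepsilon$. Put $\Lambda=r^{\varepsilon/5}$. We write $A\lesssim B$ if $A\le C(\ln r)^CB$, where $C$ depends only on $\varepsilon$. Constants in $O(\cdot)$ may also depend on $\varepsilon$.

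Put $m=k/\Lambda^2$ and $\mu=m(P+Q)$, so that $\mu$ has rank at most $2r$. A *batch* consists of $\mathrm{Poisson}(m)$ new samples from each distribution. Its cell counts $N_e=N^P_e+N^Q_e$ are independent Poisson variables with means $\mu_e$. The test accepts if it runs out of samples. For a set $S$ of cells, write
$$\mu(S)=\sum_{e\in S}\mu_e,\qquad W(S)=\sum_{e\in S}\mu_e^2,\qquad V(S)=\sum_{e\in S}\min(1,\mu_e)^2 .$$

We use two standard facts.

*Deviations.* Let $N$ be Poisson or a sum of independent indicators. Markov's inequality for $e^{\pm N}$ shows that, except with probability $2e^{-x}$,
$$N\le2\,\mathbb EN+x\qquad\text{and}\qquad\mathbb EN\le2N+2x. \tag{1}$$

*Level sets.* Any $s$ real polynomials of degree at most 3 in $v\le s$ variables have at most $(12es/v)^v$ patterns of nonzero signs (Warren 1968). Let $\mathcal G_j$ be the family of sets $\{e:\nu_e>a\}$, where $a\in\mathbb R$ and $\nu$ has rank at most $j$. A slight increase of $a$ removes ties, so
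$$\ln|\mathcal G_j|=O(rj\ln r)\qquad(1\le j\le2r). \tag{2}$$

Separating heavy cells from light ones before testing goes back to Batu et al. (2013). The new difficulty is to locate heavy cells that have not been observed.

### Containers

The next lemma is in the spirit of the hypergraph container method (Balogh et al. 2015; Saxton and Thomason 2015). Its proof counts sufficient statistics, as in universal coding (Shtarkov 1987). A collection of edges *spans* an edge if it covers all three vertices of that edge.

**Lemma 1 (Containers for product weights):** *Let $E\subseteq V_1\times V_2\times V_3$, let $\ell\ge1$ be an integer, and let $Z\ge1$. Put*
$$h=Z\prod_{i=1}^3e\,(1+|V_i|/\ell).$$
*There is a family of at most $(|E|+1)^\ell$ subsets of $E$, each of size at most $2h$, with the following property.*

*Let $w(x,y,z)=a(x)b(y)c(z)\ge0$, and suppose that $w\ge1$ on a nonempty set $F\subseteq E$. Suppose also that the edges of $E$ spanned by $\ell$ independent uniform draws from $F$ have expected total weight at most $Z/2$. Then some member of the family contains at least $|F|/(2\log_2 2h)$ edges of $F$.*

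*Proof.* Call a sequence in $E^\ell$ *certified* if some nonnegative product weight is at least 1 on each of its terms and has total at most $Z$ on the edges of $E$ that it spans.

Group the sequences by their three multisets of vertices. There are at most $\prod_i[e(1+|V_i|/\ell)]^\ell$ groups. Suppose that a group contains a sequence certified by $w$. All sequences in that group use only edges spanned by this sequence. They also share the same product of weights, which is at least 1. Hence the group has at most $Z^\ell$ members. In total, at most $h^\ell$ sequences are certified.

Consider the uniform distribution on certified sequences. For each prefix of length less than $\ell$, form the *container* of edges whose conditional probability of coming next is at least $1/(2h)$. Prefixes of probability zero get the empty container. These containers form the family.

If $u$ terms of a certified sequence lie outside the containers of their prefixes, then $h^{-\ell}\le(2h)^{-u}$. Therefore at least $\ell/\log_22h$ terms lie inside. By Markov's inequality, the random sequence from $F$ is certified with probability at least $1/2$. So for some position and some prefix, the next draw lies in the container with probability at least $1/(2\log_22h)$. ∎

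For a set $S$ of cells and an integer $1\le\ell\le r^3$, let $\mathcal H_\ell(S)$ consist of the empty set and the following sets.

- The sets $S\cap G$ with $G\in\mathcal G_j$ and $1\le j\le\min(2r,\ell/r)$.
- The sets obtained as follows. For $j\le2r$, form the labeled edge set
$$E_j=\{((i,x),(i,y),(i,z)):\ i\in[j],\ (x,y,z)\in S\},$$
whose three vertex classes are copies of $[j]\times[r]$. Optionally restrict one class to a subset of size at most $\ell$. Take a container from Lemma 1, with parameter $\ell$ and any integer $Z\le r^5$, and erase the labels $i$.

By (2) and Lemma 1, $|\mathcal H_\ell(S)|\le r^{C_0\ell}$ for an absolute constant $C_0$. Let $\mathcal H(S)=\bigcup_\ell\mathcal H_\ell(S)$. Define $\operatorname{len}(H)=(C_0+2)\ell\ln r$, using the least $\ell$ with $H\in\mathcal H_\ell(S)$. Then
$$\sum_{H\in\mathcal H(S)}e^{-\operatorname{len}(H)}\le1/r. \tag{3}$$
This family does not depend on $\mu$.

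Fix $t\in[1/r,1]$, and put $\Gamma=8(2\ln|\mathcal G_{2r}|+\ln r)=O(r^2\ln r)$. Call $S$ *tame* if
$$\mu_e\le18\ln r\ \text{ for all }e\in S,\qquad \mu(U)\le8t|U|+\Gamma\ \text{ for all }U\subseteq S.$$
Subsets of tame sets are tame.

**Lemma 2 (Many coincidences imply a short description):** *Let $S$ be tame, with $W=W(S)\ge\Lambda^4r^{7/2}t^2$. There are $\rho>0$ and sets $K\subseteq H\in\mathcal H(S)$ such that $\rho\le\mu_e<2\rho$ on $K$, $|K|\rho^2\gtrsim W$, and one of the following holds:*

- (A) $\operatorname{len}(H)+t|H|\lesssim W/(\rho\Lambda^2)$;
- (B) $\operatorname{len}(H)\lesssim W/\Lambda^2$ *and* $|H|\le r^2/t$.

*Proof.* Since $rt\ge1$, the hypothesis gives
$$W^2\ge\Lambda^8r^4t. \tag{4}$$

*Choosing a level.* Cells with $\mu_e<16t$ contribute at most $256r^3t^2\le W/2$ to $W$. Hence there is $\rho$ with $16t\le\rho\lesssim1$ for which
$$K_0=\{e\in S:\rho\le\mu_e<2\rho\}$$
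satisfies $|K_0|\rho^2\gtrsim W$. Put $M=W/\rho^2$ and $s=W/\rho$. Tameness gives $\mu(K_0)\le\mu(K_0)/2+\Gamma$. Consequently
$$|K_0|\le M\lesssim|K_0|,\qquad W\lesssim s\lesssim r^2,\qquad M/s^2=1/W .$$

*Thinning the components.* Write $\mu=\sum_{i\le2r}\mu^i$ with product terms $\mu^i$, and put $\rho'=\rho/\log_2(4r)$. For $e\in K_0$, sort the numbers $\mu^i_e$ and split their sum into dyadic blocks. This shows that, for some power of two $g\le2r$, at least $g$ of them are at least $\rho'/g$. Fix a value of $g$ that serves $\gtrsim M$ cells, and put
$$p=\max\{1/g,\ s/(\Lambda^2r^2)\}\le1 .$$
Keep each index independently with probability $p$. Let $J$ be the set of kept indices, and let $\nu=\sum_{i\in J}\mu^i$.

A binomial variable is at least the floor of its mean with probability at least $1/2$. Since $gp\ge1$, each cell served by $g$ keeps at least $gp/2$ of its $g$ indices with probability at least $1/2$. With probability at least $1/3$, this happens for at least a quarter of those cells. Also $\mathbb E|J|=2rp$, and $\mathbb E\nu_e^2\le p\mu_e^2$ because $\nu\le\mu$. By Markov's inequality we can fix $J$ so that
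$$|J|\le16rp,\qquad\sum_{e\in S}\nu_e^2\le8pW,$$
and so that the set $K_1$ of cells keeping at least $gp/2$ of their indices has size $\gtrsim M$.

*Case 1: $p=s/(\Lambda^2r^2)$.* The level set $H=\{e\in S:\nu_e>p\rho'/3\}$ contains $K=K_1$. It satisfies $\operatorname{len}(H)\lesssim r|J|\lesssim s/\Lambda^2$ and
$$|H|\lesssim M/p=\Lambda^2Mr^2/s\lesssim\Lambda^2Mr^4/s^2=\Lambda^2r^4/W .$$
By (4), $t|H|\lesssim W/\Lambda^2\lesssim s/\Lambda^2$. So (A) holds.

In the remaining cases $p=1/g$, and $s/\Lambda^2\le pr^2$. Label each $e\in K_1$ with one index $i\in J$ such that $\mu^i_e\ge p\rho'$. Identifying $J$ with $[|J|]$, we obtain a set $F_0\subseteq E_{|J|}$. The weight
$$w(i,e)=\big(\mu^i_e/(p\rho')\big)^2$$
is a product over the three labeled vertices. It is at least 1 on $F_0$, and its total on $E_{|J|}$ is $\lesssim M/p\lesssim r^4$. Each vertex class has size at most $16pr^2$.

Call a vertex *rich* if it lies in at least $\Lambda^2/\rho$ edges of $F_0$. Each class contains at most $M\rho/\Lambda^2=s/\Lambda^2$ rich vertices.

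*Case 2: at least half of the edges of $F_0$ contain a rich vertex.* Some class supplies rich vertices to a set $F\subseteq F_0$ with $|F|\ge|F_0|/6$. Restrict that class to its rich vertices. Apply Lemma 1 with $\ell=\lceil s/\Lambda^2\rceil$ and $Z\lesssim M/p$. The restricted class contributes only a constant factor to $h$, so
$$h\lesssim(M/p)(pr^2/\ell)^2\le\Lambda^4Mr^4/s^2=\Lambda^4r^4/W .$$
By (4), $th\lesssim W/\Lambda^2\lesssim s/\Lambda^2$. So (A) holds for the resulting container.

*Case 3: more than half of the edges of $F_0$ contain no rich vertex.* Let $F$ be the set of these edges, and put $\ell=\lceil W/\Lambda^2\rceil\lesssim pr^2$. One uniform draw from $F$ contains a given vertex with probability at most $\Lambda^2/(\rho|F|)$.

An edge is spanned only if it is drawn itself, or if two of its vertices occur in two different draws. The probability of this is at most
$$\frac{\ell}{|F|}+3\Big(\frac{\ell\Lambda^2}{\rho|F|}\Big)^2\lesssim\rho^2 .$$
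Hence Lemma 1 applies with $Z\lesssim\rho^2M/p=W/p$, and
$$h\lesssim(W/p)(pr^2/\ell)^3\le\Lambda^6r^6/W^2\le r^2/(\Lambda^2t).$$
So (B) holds.

In Cases 2 and 3, let $K$ be the set of cells of the edges of $F$ that lie in the container. Distinct edges of $F$ have distinct cells, so $|K|\gtrsim M$. ∎

### Locating the heavy cells

**Lemma 3 (Sweeping):** *Let $S$ be tame. Using $O(1)$ batches, one can compute $S'\subseteq S$ such that, with probability $1-O(1/r)$, we have $|S\setminus S'|=O(\Gamma/t)$ and*
$$\mu(H\cap S')=O\big(\Lambda\operatorname{len}(H)+t|H|\big)\qquad\text{for all }H\in\mathcal H(S).$$

*Proof.* Define the *cost* of $H$ as $a(H)=\Lambda\operatorname{len}(H)+t|H|$, and let $S_0=S$. In round $i$, take a new batch. As long as the undeleted part of some $H\in\mathcal H(S)$ has count greater than $20^ia(H)$, delete $H$. Let $S_i$ be the set that remains, let $U_i=S_{i-1}\setminus S_i$, and let $a_i$ be the total cost of the sets deleted in this round.

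Apply (1) to every set
$$\Big(S_{i-1}\cap\bigcup\sigma'\Big)\setminus\bigcup\sigma ,$$
where $\sigma,\sigma'$ are finite sequences from $\mathcal H(S)$ and $\sigma'$ is nonempty. Take $x$ to be the sum of $\operatorname{len}$ over both sequences, which is at most their total cost divided by $\Lambda$. By (3), all these inequalities hold with probability $1-O(1/r)$.

First take $\sigma$ empty and $\sigma'$ the sequence deleted in round $i$. This gives
$$\mu(U_i)\ge(20^i-1)a_i/2\ge9a_i. \tag{5}$$
Tameness gives $\mu(U_i)\le8a_i+\Gamma$. Hence $a_i\le\Gamma$ and $|U_i|\le\Gamma/t$.

Next take $\sigma$ to be the sequence deleted in round $i$. By the stopping rule, every sequence $\sigma'$ of total cost $a'$ satisfies
$$\mu\Big(S_i\cap\bigcup\sigma'\Big)\le(2\cdot20^i+2)\,a'+2a_i/\Lambda. \tag{6}$$
Apply (6) to the sequence deleted in round $i+1$, and compare with (5) for that round. The result is $a_{i+1}\le a_i/\Lambda$.

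After $O(1)$ rounds we therefore have $a_i<1$, and so $a_i=0$. Inequality (6) for a single set $H$ now gives the claim with $S'=S_i$. ∎

**Lemma 4 (Separating heavy cells):** *For $t\in[1/r,1]$, one can use $O(\Lambda)$ batches to compute a set $B_t$ such that, with probability $1-O(\Lambda/r)$:*

1. *at most $\Lambda^2r^2/t$ cells of $B_t$ have $\mu_e\le t/8$;*
2. *$V([r]^3\setminus B_t)\le\Lambda^4r^{7/2}t^2$.*

*Proof.* We first find a tame set. Take one batch, and put $x=\Gamma/8$. With probability $1-O(1/r)$, inequality (1) holds for $N(U)$ simultaneously for all $U=G\setminus G'$ with $G,G'\in\mathcal G_{2r}$. Choose any $\hat\mu$ of rank at most $2r$ that satisfies the same inequalities in place of $\mu$. For all these sets $U$,
$$\mu(U)\le4\hat\mu(U)+4x,\qquad\hat\mu(U)\le4\mu(U)+4x .$$
For $U=\{\mu>8t\}\setminus\{\hat\mu>t\}$, the first inequality gives $\mu(U)\le\Gamma$. For $U=\{\hat\mu>t\}\setminus\{\mu>t/8\}$, the second gives $|U|\le\Gamma/t$.

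Delete all cells with $\hat\mu_e>t$ or $N_e>5\ln r$. Apply (1) to single cells with $x=4\ln r$. With probability $1-O(1/r)$, cells with $N_e>5\ln r$ have $\mu_e>1$, and all other cells have $\mu_e\le18\ln r$. The remaining set $S$ is then tame, and at most $\Gamma/t$ deleted cells have $\mu_e\le t/8$.

Now run $\lceil\Lambda\rceil$ phases. In each phase, form $\mathcal H(S)$ for the current $S$ and make two deletions.

- Perform the deletion of Lemma 3.
- Take two new batches, and let $Y(H)$ be the number of cells of $H$ observed in both. Among the members of $\mathcal H(S)$ of size at most $r^2/t$, delete a set $\hat H$ that maximizes $Y(H)-\operatorname{len}(H)$.

By tameness, $\mathbb EY(H)\le W(H)\lesssim\mathbb EY(H)$. By (3), with probability $1-O(1/r)$, inequality (1) holds for every $Y(H)$ with $x=\operatorname{len}(H)$.

Suppose that a phase starts with $W=W(S)\ge\Lambda^4r^{7/2}t^2$, and take $K,H,\rho$ from Lemma 2. In case (A), Lemma 3 leaves mass $\lesssim W/(\rho\Lambda)=o(\rho|K|)$ in $H$. So it deletes at least half of $K$. In case (B),
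$$2W(\hat H)\ge Y(\hat H)-\operatorname{len}(\hat H)\ge Y(H)-\operatorname{len}(H)\ge\tfrac12\mathbb EY(H)-2\operatorname{len}(H)\gtrsim W .$$
In both cases $W(S)$ decreases by an amount $\gtrsim W$.

Initially $W(S)\lesssim r^3$, so $\lceil\Lambda\rceil$ phases bring it below $\Lambda^4r^{7/2}t^2$. The phases delete $O(\Lambda\Gamma/t)$ cells in total. Let $B_t$ be the set of all deleted cells. ∎

### The test

Put $t_i=2^{-i}$ and $I=\lfloor\log_2r\rfloor$. Compute $B_{t_i}$ for $0\le i\le I$, and set $B_{t_{-1}}=\emptyset$ and $B_{t_{I+1}}=[r]^3$. The sets
$$S_i=B_{t_i}\setminus B_{t_{i-1}}\qquad(0\le i\le I+1)$$
cover all cells. By Lemma 4, with probability $1-o(1)$, every $i$ satisfies
$$V(S_i)\le4\Lambda^4r^{7/2}t_i^2,\qquad\#\{e\in S_i:\mu_e\le t_i/8\}\le\Lambda^2r^2/t_i. \tag{7}$$
The first bound is trivial for $i=0$, and the second is trivial for $i=I+1$.

Take two last batches. In the first, put $\Xi_e=(N^P_e-N^Q_e)/\sqrt{N_e}$, with $\Xi_e=0$ if $N_e=0$. Define $\Xi'_e$ in the same way from the second. Let
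$$R_i=\sum_{e\in S_i}\Xi_e\Xi_e',$$
and let $Y_i$ be the number of cells of $S_i$ observed in both batches. **Reject if $R_i>\Lambda\sqrt{Y_i}$ for some $i$.** This is a split-sample version of the statistic of Chan et al. (2014).

Suppose that $P=Q$. Given the sets and the total counts, $R_i$ has mean 0 and variance $Y_i$. The rejection probability is at most $(I+2)/\Lambda^2=o(1)$.

Suppose instead that $k\,d_H^2(P,Q)\ge r^{15/8+\varepsilon}$. Ignore cells with $\mu_e=0$, and put
$$\zeta_e=\frac{P_e-Q_e}{P_e+Q_e},\qquad\kappa_e=\zeta_e^2\mu_e\le\mu_e .$$
Then $\sum_e\kappa_e\ge m\,d_H^2(P,Q)\ge\Lambda^3r^{15/8}$.

Given $N_e\ge1$, the variable $\Xi_e$ has mean $\zeta_e\sqrt{N_e}$ and variance $1-\zeta_e^2$. Hölder's inequality gives
$$(\mathbb E\sqrt{N_e})^2\ge\frac{(\mathbb EN_e)^3}{\mathbb EN_e^2}=\frac{\mu_e^2}{1+\mu_e}.$$
In particular, $\operatorname{Var}\sqrt{N_e}\le\min(1,\mu_e)$. It follows that
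$$(\mathbb E\Xi_e)^2\ge\frac{\kappa_e\mu_e}{1+\mu_e},\qquad\operatorname{Var}\Xi_e\le\min(1,\mu_e).$$
Conditionally on the sets $S_i$, we obtain $\mathbb ER_i=\sum_{e\in S_i}(\mathbb E\Xi_e)^2$ and $\operatorname{Var}R_i\le V(S_i)+2\,\mathbb ER_i$.

Some $S_i$ has $\kappa:=\sum_{e\in S_i}\kappa_e\gtrsim\Lambda^3r^{15/8}$. If half of $\kappa$ comes from cells with $\mu_e>t_i/8$, then $\mathbb ER_i\ge\kappa t_i/18$. Otherwise, use $(\mathbb E\Xi_e)^2\ge\kappa_e^2/2$ on the other cells. Cauchy–Schwarz and (7) then give $\mathbb ER_i\ge\kappa^2t_i/(8\Lambda^2r^2)$. In either case,
$$\mathbb ER_i\gtrsim\Lambda^4r^{7/4}t_i .$$
By (7) and Chebyshev's inequality, $R_i\ge\mathbb ER_i/2$ with probability $1-o(1)$. Since $\mathbb EY_i\le V(S_i)$, Markov's inequality gives $\Lambda\sqrt{Y_i}\le\Lambda^{7/2}r^{7/4}t_i$ with probability $1-o(1)$. The test therefore rejects.

Fewer than $\Lambda^2/4$ batches are used, so the $k$ samples run out with probability $o(1)$. This proves Theorem 3. ∎

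## Supplemental Text S3: Proof of Theorem 2

All limits are taken as $r\to\infty$ with the trees fixed. Put $s_0=0$, $s_n=1$ and $m=2k$.

### Reduction to discrete steps

A *stagewise process* is an $n$-step Markov chain in which every lineage makes step $i$ during the interval $(s_{i-1},s_i)$. Different steps may have different transition matrices.

**Lemma 5 (Simulation):** *For a stagewise process with $R$ states, there is a continuous-time chain with $O(R\ln r)$ states whose leaf law is within $r^{-40}$ of it in total variation, on each of the three trees.*

*Proof.* Add to the state a counter that advances at rate $\lambda=A\ln r$. Make step $i$ when the counter reaches $\lceil\lambda(s_{i-1}+s_i)/2\rceil$, and stop the counter at the last step. Identify the terminal states with the final states of the process.

Along each root-to-leaf path, the counter is a Poisson process until it stops. If the constant $A$ is large enough, Chernoff's bound shows that all steps occur in their intended intervals except with probability $r^{-40}$. ∎

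This error changes the law of $k$ characters by $o(1)$, and changes $\sqrt\eta$ by $O(r^{-20})$. Both changes are negligible, so it suffices to construct stagewise processes.

### A dense set of cells that splits into induced blocks

Let $d=\lceil\sqrt{\ln r}\rceil$, and let $b$ be the largest integer with $(3b)^d\ln^2r\le r$. Put $\Omega=[b]^d$ and $q=|\Omega|$. Then
$$q=re^{-O(\sqrt{\ln r})},\qquad 3^d=q^{o(1)}.$$
Take three disjoint copies $\Omega_0,\Omega_1,\Omega_2$ of $\Omega$, indexed by $\mathbb Z_3$. In this section, a cell is an element of $\Omega_0\times\Omega_1\times\Omega_2$, and its coordinates are its *vertices*.

The next construction adapts the geometric idea of Behrend (1946), as developed for dense graphs by Fox and Loh (2012) and Alon et al. (2012). By the pigeonhole principle, there are $\alpha_1,\alpha_2,\alpha_3$ for which
$$S=\{(x,y,z):\ \|x-y\|^2=\alpha_1,\ \|y-z\|^2=\alpha_2,\ \|z-x\|^2=\alpha_3\}$$
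has size at least $q^3/(db^2)^3=q^3e^{-O(\sqrt{\ln r})}$. Call the cells of $S$ *visible*. Partition them into at most $3^dq$ *blocks*
$$S_c=\{(x,y,z)\in S:\ x+y+z=c\}.$$
Within a block, any two vertices of a cell determine the third. So a block has at most $q^2$ cells, and each vertex lies in at most $q$ of them.

**Lemma 6 (Blocks are induced):** *A visible cell that is spanned by cells of $S_c$ belongs to $S_c$.*

*Proof.* Every cell of $S_c$ satisfies $\|3x-c\|^2=2\alpha_1+2\alpha_3-\alpha_2$, and similarly for $y$ and $z$. So every cell spanned by $S_c$ satisfies
$$\|3x-c\|^2+\|3y-c\|^2+\|3z-c\|^2=3(\alpha_1+\alpha_2+\alpha_3).$$
For any $x,y,z$, the left side equals
$$3\big(\|x-y\|^2+\|y-z\|^2+\|z-x\|^2\big)+3\|x+y+z-c\|^2 .$$
For a visible cell, this forces $x+y+z=c$. ∎

### The random process

Put
$$L=\lceil\ln^2q\rceil,\qquad\pi=q^{-3/2},\qquad\tau=q^{-9/8}L^{-3}.$$
The final symbols are the elements of $\Omega_0\cup\Omega_1\cup\Omega_2$ and two further symbols $\circ$ and $\bullet$.

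Step 1 chooses a *type*. For every type except the last one below, step 2 chooses a set of symbols, step 3 draws a uniform symbol from that set, and later steps do nothing. Such a character is an ordered triple of symbols, one for each of the three lineages. The outgroup lineage makes its own choice at step 2, whereas the other two share one choice. A type is *plain* if step 2 always chooses the same set. Expected counts below refer to $m$ characters.

**Masks.** There is a plain type for each of the three sets $\Omega_i\cup\Omega_j$. For each $x\in\Omega_0$, there is a plain type with set
$$\{x\}\cup\{y\in\Omega_1:\|x-y\|^2\ne\alpha_1\}\cup\Omega_2 .$$
There are analogous types for the other two distance constraints. These $3q+3$ types share probability $1/2$ equally. They never produce an ordering of a visible cell. They produce every other ordered triple from $\Omega_0\cup\Omega_1\cup\Omega_2$ with probability at least a constant times $q^{-4}$.

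**Decoys.** Make each visible cell a *seed* independently with probability $\pi$. Each block that has seeds gets a plain type, whose set consists of the vertices of those seeds. Call a cell of the block *heavy* if it is spanned by the seeds of the block. By Lemma 6, these are exactly the visible cells that this type produces. Choose its probability so that each of the six orderings of each heavy cell has expected count $1/(6L)$.

**Signals.** Independently for each block, give each of its vertices an independent uniform color in $\mathbb Z_3$. For a cell $e$ of the block, let $\phi(e)$ be the sum of its three colors.

Introduce one type for each block and each color triple $(i_0,i_1,i_2)$. Let $A_j$ be the set of vertices of the block that lie in $\Omega_j$ and have color $i_j$. Omit the type if some $A_j$ is empty. With $\phi=i_0+i_1+i_2$, step 2 chooses either $A_\phi$ or the union of the other two sets, with equal probabilities.

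This type produces a cell only when the outgroup chooses $A_\phi$ and the other two lineages share the union. By Lemma 6, each visible cell $e$ comes from exactly one signal type. It appears in the two orderings that place its vertex from $\Omega_{\phi(e)}$ on the outgroup. Choose the probabilities so that each of these two orderings has expected count $\tau/2$.

**Auxiliary type.** This type receives the remaining probability. It starts at $\circ$. At each of the steps $3,\dots,n$, the symbol $\circ$ becomes $\bullet$ with probability $1/2$, and $\bullet$ never changes. Its leaf law is the same on the three trees.

There are $O(3^dq)$ decoy and signal types, each with expected count $O(q^3)$. Their total expected count is at most $q^5$, which is $o(m)$. The auxiliary type therefore has probability $1/2-o(1)$. The process has $O(3^dq)$ states, so Lemma 5 produces a chain with at most $r$ states. We add unused states to reach exactly $r$.

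### The resolution is large

A given visible cell is heavy with probability at most $q\pi=o(1)$, because its first vertex must lie in a seed of its block. Let $\Theta_r$ consist of the realizations with at most $|S|/2$ heavy cells. The random chain belongs to $\Theta_r$ with probability $1-o(1)$.

Consider a triple with one leaf in each of the three lineages. A visible cell that is not heavy has two possible orderings, each of probability $\tau/(2m)$. Exchanging the outgroup with another leaf sends them to two impossible orderings. The resolution of the triple is therefore at least
$$\frac{|S|}2\cdot\frac{2\tau}m=\frac{r^{15/8}e^{-O(\sqrt{\ln r})}}{k}.$$

In every other triple $uv|w$, the leaves $u,v$ share more of the steps $3,\dots,n$ than $u,w$ do. So
$$\mathbb P(X_u=X_v=\circ)-\mathbb P(X_u=X_w=\circ)$$
is at least a positive constant depending only on $n$. The resolution of such a triple is bounded below by a constant. This proves part 1.

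### The trees cannot be distinguished

Give the algorithm $\mathrm{Poisson}(m)$ characters. This is at least $k$ with probability $1-o(1)$. The counts of the different leaf patterns are then independent Poisson variables, given the chain.

**Step 1: Only visible cells matter.** Consider the patterns that are not orderings of visible cells. Replace their means by those obtained from the masks and the auxiliary type alone, each with total probability $1/2$. The absolute changes sum to at most $2q^5$. Each affected pattern has new mean at least a constant times $mq^{-4}$.

The Kullback–Leibler divergence between Poisson laws with means $\lambda'$ and $\lambda$ is at most $(\lambda'-\lambda)^2/\lambda$. The total divergence is therefore $O(q^{14}/m)=o(1)$. After the replacement, these counts are independent of the chain, the tree and the other counts, and can be discarded.

What remains is a count $N_e$ for each visible cell, together with a list of $N_e$ orderings, which we arrange in uniformly random order. The law of the counts does not depend on the tree. We show that, after averaging over the chain, the data are within $o(1)$ of the law in which all orderings are independent and uniform given the counts.

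**Step 2: The values of $\phi$ look independent.** Call a cell *hit* if it receives a signal character. Cells are hit independently, each with probability at most $\tau\le q^{-9/8}$, and independently of the colors.

A *core* is a nonempty connected set of cells in one block in which every vertex that occurs lies in at least two of the cells. A core with $u$ cells has at most $u/2$ vertices in each class, so $u\ge4$.

For $4\le u\le8$, order the cells of a core so that each one after the first meets an earlier one. The first cell has at most $q^2$ choices. A later cell with exactly one old vertex has $O(q)$ choices and adds two vertices. There are at most $(3u-6)/4$ such cells. Every other cell has $O(1)$ choices. The expected number of hit cores of size $u$ in a block is thus
$$O\big(q^{\,2+\lfloor(3u-6)/4\rfloor-9u/8}\big)=O(q^{-11/8}).$$

For $9\le u\le2q$, choose the vertices in the first two classes and then the cells. A block contains at most
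$$(2eq/u)^u(eu/4)^u\le(4q)^u$$
cores of size $u$. For $u>2q$, the bound $\binom{q^2}{u}\le(4q)^u$ holds directly. These sizes contribute at most $\sum_{u\ge9}(4q^{-1/8})^u=O(q^{-9/8})$ hit cores per block in expectation.

Summing over the $q^{1+o(1)}$ blocks, there is no hit core with probability $1-o(1)$. In that case, the hit cells of each block can be ordered so that each has a vertex not used by the earlier ones. Their values $\phi(e)$ are then independent and uniform. At a cost of $o(1)$ in total variation, we may assume that all values $\phi(e)$ are independent and uniform.

**Step 3: Reduction to cells with two signals.** Condition on the event that no cell receives three or more signal characters and no seed receives two. This event fails with probability $O(q^3\tau^3+q^3\pi\tau^2)=o(1)$. The conditioning preserves the independence across cells of the seed indicators and signal counts.

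Let $F$ be the set of cells with two signal characters. Given the seeds and all signal and decoy counts, the lists in different cells are independent. For $e\notin F$, the list is uniform. For $e\in F$, it has a density $\psi_e\le3$ relative to the uniform law. Indeed, the only constraint is that its two signal characters place the same class on the outgroup, and this has probability $1/3$ under the uniform law.

Let $\xi$ be the union of $F$ and the seeds. Reveal $\xi$, all counts $N_e$, and the set of cells with exactly one signal character. The law of this information does not depend on the tree. Call it *regular* if:

- (a) $|\xi|\le Lq^{3/2}$;
- (b) $N_e\le L$ for all $e$;
- (c) in every block $S_c$, each vertex lies in at most $L/3$ cells of the block that are spanned by $\xi\cap S_c$.

We claim that it is regular with probability $1-o(1)$. Cells belong to $\xi$ independently, each with probability at most $2\pi$. Markov's inequality gives (a), and a Poisson tail bound gives (b).

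For (c), fix a block and a vertex $v$. A *witness* for a cell through $v$ is a minimal subset of $\xi\cap S_c$ that covers the other two vertices of that cell. It consists of one or two cells. The expected number of witnesses is at most $q\,(2\pi+(2\pi q)^2)\le5$.

The cells through $v$ are disjoint outside $v$. A cell of the block can therefore belong to witnesses for at most three of them. If more than $L/3$ of them are spanned, a greedy choice gives $j=\lceil L/18\rceil$ disjoint witnesses. This has probability at most $5^j/j!=q^{-\omega(1)}$. A union bound proves (c).

**Step 4: The decoys hide $F$.** Condition on regular revealed information, so that $F$ is a random subset of $\xi$. Take a possible value $F$ and a cell $e\in F$. We compare the posterior probability of $F$ with that of $F\setminus\{e\}$. In the second configuration, $e$ is a seed with no signal character.

The ratio of the prior probabilities is at most $\tau^2/(2\pi)$. By (c), making $e$ a seed creates at most $L$ new heavy cells. Each of these, other than $e$, must receive no decoy character, and so contributes a factor $e^{1/L}$ to the likelihood ratio.

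The cell $e$ itself contributes $N_e(N_e-1)L^2$ if it was already heavy. Otherwise $N_e=2$, and it contributes $2L^2e^{1/L}$. By (b), the posterior ratio is at most
$$\beta=2L^4\tau^2/\pi .$$
Removing the elements of a set $G$ one at a time, we obtain
$$\mathbb P(F\supseteq G)\le\beta^{|G|}\qquad\text{for every }G\subseteq\xi .$$

The density of the lists relative to the uniform law is $\mathbb E_F\prod_{e\in F}\psi_e$. Under the uniform law, each $\psi_e$ has mean 1 and second moment at most 3. Let $F'$ be an independent copy of $F$. The chi-squared divergence from the uniform law satisfies
$$1+\chi^2\le\mathbb E\,3^{|F\cap F'|}=\sum_{G\subseteq\xi}2^{|G|}\,\mathbb P(F\supseteq G)^2\le(1+2\beta^2)^{|\xi|}.$$
By (a),
$$\beta^2|\xi|\le4L^9\tau^4q^{9/2}=4L^{-3}=o(1).$$
Hence $\chi^2=o(1)$.

For each of the three trees, the data law averaged over the chain is thus within $o(1)$ of one common law. If the tree is chosen uniformly, every algorithm succeeds with average probability at most $1/3+o(1)$. Conditioning on $\theta\in\Theta_r$ changes this by $o(1)$. This proves part 2. ∎
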